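\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem*{defin*}{Definition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{An elementary proof of the shifted semicircle law for random Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random quantum covariance matrix (RQCM) is a GOE matrix shifted by the least multiple of the identity that enforces the uncertainty relation. For $n$ modes and off-diagonal variance $\sigma^2/(2n)$, with $\sigma>0$ fixed, Lepp\"aj\"arvi, Nechita and Sengupta showed that its eigenvalue distribution tends to a shifted semicircle. They find the shift from strong asymptotic freeness and the support of a free convolution. We give a short proof of almost sure convergence that uses neither. A Gaussian comparison bounds the shift from above, and a $2\times2$ Schur complement bounds it from below. We also recover their theorems on the asymptotic positive partial transpose (PPT) property and on the symplectic eigenvalues.

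\bigskip
\noindent\textbf{Keywords.} Gaussian state, random matrices, Sudakov--Fernique inequality, PPT criterion, symplectic eigenvalues.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60B20, 60G15, 81P40.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random states are a standard way of finding out which properties of a quantum system are typical. Among continuous variable states, the Gaussian ones are well suited to this approach, since a centered Gaussian state of $n$ modes is determined by a finite matrix. This covariance matrix can be any real symmetric $S$ with $S\geq \ii J_{2n}$, where $J_{2n}=\big[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big]^{\oplus n}$.

Serafini et al.\ \cite{SDGP07} and Fukuda and K\"onig \cite{FK19} sampled Gaussian states as marginals of random pure states. Lepp\"aj\"arvi, Nechita and Sengupta \cite{LNS24} proposed to start from the Gaussian orthogonal ensemble (GOE) instead.

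\begin{defin*}[\cite{LNS24}]
Fix $\sigma>0$. Let $W_n$ be a $2n\times 2n$ GOE matrix with off-diagonal variance $\sigma^2/(2n)$. The associated \emph{random quantum covariance matrix} is
\[
S_{2n}:=W_n+\Lambda_n I,\qquad \Lambda_n:=\lambda_{\max}(\ii J_{2n}-W_n).
\]
\end{defin*}

Their main result is that the eigenvalue distribution of $S_{2n}$ converges to the semicircle law of variance $\sigma^2$ centered at
\begin{equation}\label{eq:R}
R(\sigma):=\Big(1+\frac\sigma4\big(\sqrt{8+\sigma^2}-\sigma\big)\Big)\sqrt{1+\frac\sigma2\big(\sqrt{8+\sigma^2}+\sigma\big)}.
\end{equation}
Wigner's theorem gives the shape, so the difficulty is to show that $\Lambda_n\to R(\sigma)$. This concerns a single extreme eigenvalue, and \cite{LNS24} controls it by the deep theorem of strong asymptotic freeness.

Our proof shows directly that $\Lambda_n$ tends to the minimum over $u>1$ of $u+\sigma^2u/(u^2-1)$. A Gaussian comparison shows that every value of this function is an asymptotic upper bound for $\Lambda_n$. Removing one mode shows that every strict asymptotic upper bound is a value of the function. The only probabilistic theorems quoted in these two steps are the Sudakov--Fernique inequality and Gaussian concentration. For every fixed $\sigma>0$, we obtain that almost surely:
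\begin{itemize}
\item the \emph{eigenvalue distribution} of $S_{2n}$ converges to the shifted semicircle (Theorem \ref{thm:main}, which is \cite[Theorem 4.1]{LNS24});
\item along any fixed sequence of bipartitions, $S_{2n}$ satisfies the \emph{PPT criterion} up to an error tending to zero (Theorem \ref{thm:ppt}, which is \cite[Theorem 4.2]{LNS24});
\item the \emph{symplectic eigenvalue distribution} converges to a law with an explicit cubic equation and support (Theorem \ref{thm:symp}, which is \cite[Theorem 5.1]{LNS24}).
\end{itemize}
Free probability appears only to identify the last law as a free multiplicative convolution. The auxiliary Proposition 4.1 of \cite{LNS24} also describes the rest of the spectrum of $\ii J_{2n}-W_n$, including an inner gap when $\sigma<1$. The three theorems do not need that description, and we do not reprove it.

Section \ref{sec:background} collects the classical tools and discusses related proofs. Section \ref{sec:limit} proves the main theorem and deduces the PPT statement. Section \ref{sec:symp} treats the symplectic eigenvalues.

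\section{Gaussian matrices and their extreme eigenvalues}\label{sec:background}

Throughout, $n\geq2$ and $N=2n$, and we abbreviate $J=J_{2n}$, $W=W_n$, $R=R(\sigma)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The matrices $W_n$ live on one probability space, with arbitrary dependence between different $n$.

\subsection{Classical facts}

The entries of $W$ on and above the diagonal are independent centered Gaussians, of variance $2\sigma^2/N$ on the diagonal and $\sigma^2/N$ off it. Equivalently, $W$ is $\sigma/\sqrt n$ times a standard Gaussian vector in the space of real symmetric matrices with the norm $\|\cdot\|_\HS$. In particular, for real symmetric $M$,
\begin{equation}\label{eq:var}
\E(\Tr WM)^2=\frac{\sigma^2}{n}\|M\|_\HS^2 .
\end{equation}
Let $\SC_{m,\sigma}$ be the law with density $\sqrt{4\sigma^2-(x-m)^2}/(2\pi\sigma^2)$ on $[m-2\sigma,m+2\sigma]$.

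\begin{known}[{\cite{Wig55}, \cite[Chapter 2]{AGZ10}}]\label{thm:wigner}
Almost surely, the empirical eigenvalue distribution of $W_n$ converges weakly to $\SC_{0,\sigma}$, and $\|W_n\|\to2\sigma$.
\end{known}

The norm statement is used only in Section \ref{sec:symp}.

\begin{known}[Sudakov--Fernique inequality, in the form of \cite{Vit00}]\label{thm:SF}
Let $\xi,\eta$ be centered Gaussian processes with continuous paths on a compact metric space $T$, such that $\E(\xi_s-\xi_t)^2\leq\E(\eta_s-\eta_t)^2$ for all $s,t$. Then $\E\max_t(m_t+\xi_t)\leq\E\max_t(m_t+\eta_t)$ for every continuous $m:T\to\R$.
\end{known}

\begin{known}[Gaussian concentration, \cite{Led01}]\label{thm:conc}
If $Z$ is a standard Gaussian vector and $\varphi$ is $L$-Lipschitz, then $\mathbb P(\varphi(Z)\geq\E\varphi(Z)+t)\leq e^{-t^2/(2L^2)}$ for $t>0$.
\end{known}

\subsection{Previous work on the spectral edge}

The proof in \cite{LNS24} combines strong asymptotic freeness \cite{Mal12,CM14} with the description of the support of a free convolution with a semicircle \cite{Bia97,CDFF11}. The function $f$ below comes from that description, and the formula $R=\min f$ is of the type found by Lehner \cite{Leh99}. General two-sided edge estimates \cite{BCSvH24} offer another route, again by comparison with a free operator.

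Bounding the top eigenvalue of the GOE by Gaussian comparison is classical \cite[Theorem II.11]{DS01}. Peng \cite{Pen12} combined it with approximate eigenvectors to treat finite-rank deformations. The work closest to our upper bound is that of Collins and Yamagishi \cite{CY26}, who bound the edge of $A_0\otimes I+\sum_jA_j\otimes G_j$ from above for GUE matrices $G_j$ and coefficients $A_j\geq0$, $j\geq1$. Our comparison process is a real, rank-two analogue of theirs. Our increment estimate, which we check by hand, is a case of the Araki--Yamagami inequality \cite{AY81} that they use. Stojnic \cite{Sto26} treats real symmetric Kronecker models and argues for a matching lower bound through replicated systems.

Our lower bound instead uses the self-consistent equation for the resolvent, an idea going back to Pastur \cite{Pas72}. We need it only at real parameters where the matrix is positive definite. There the Schur complement is positive too, and this supplies the constraint $u>1$.

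\section{The limit of many modes}\label{sec:limit}

The function
\[
f(u):=u+\frac{\sigma^2u}{u^2-1},\qquad u>1,
\]
tends to $+\infty$ at both ends of its domain. Its derivative vanishes when $(u^2-1)^2=\sigma^2(u^2+1)$, that is, only at the point $u_*$ with $u_*^2=1+\frac\sigma2(\sqrt{8+\sigma^2}+\sigma)$. Since $\sigma^2/(u_*^2-1)=\frac\sigma4(\sqrt{8+\sigma^2}-\sigma)$, comparison with \eqref{eq:R} gives
\begin{equation}\label{eq:min}
R=f(u_*)=\min_{u>1}f(u).
\end{equation}
As $f(u)>u+\sigma^2/u$, we also have $R>\max(1,2\sigma)$.

\subsection{The upper bound}

The matrix $W$ is real, but it is tested on complex vectors. We use the free phase of a test vector to make its real and imaginary parts orthogonal, which allows us to compare them separately.

\begin{prop}\label{prop:upper}
We have $\E\Lambda_n\leq R+2\sigma\sqrt{3/n}$.
\end{prop}

\begin{proof}
For $v=x+\ii y$ with $x,y\in\R^N$,
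\[
v^*(\ii J-W)v=2\langle Jx,y\rangle+\xi_{x,y},\qquad \xi_{x,y}:=-\Tr W(xx^\top+yy^\top).
\]
After multiplying $v$ by a phase, $v^\top v=|x|^2-|y|^2+2\ii\langle x,y\rangle$ is real. So $\Lambda_n$ is the maximum of this expression over $T=\{(x,y):|x|^2+|y|^2=1,\ x\perp y\}$. We compare $\xi$ with
\[
\eta_{x,y}:=2\sigma|x|\langle g,x\rangle+2\sigma|y|\langle h,y\rangle,
\]
where $g,h$ are independent $\mathcal N(0,I_N/N)$ vectors.

For $(x,y),(x',y')\in T$, put $X=xx^\top-x'x'^\top$ and $Y=yy^\top-y'y'^\top$. Orthogonality gives $\Tr XY=-\langle x,y'\rangle^2-\langle x',y\rangle^2\leq0$. Expanding the squares gives
\[
2\big||x|x-|x'|x'\big|^2-\|X\|_\HS^2=\big(|x|^2-|x'|^2\big)^2+2\big(|x||x'|-\langle x,x'\rangle\big)^2\geq0,
\]
and likewise for $Y$. Hence, by \eqref{eq:var},
\[
\E(\xi_{x,y}-\xi_{x',y'})^2\leq\frac{\sigma^2}{n}\big(\|X\|_\HS^2+\|Y\|_\HS^2\big)\leq\E(\eta_{x,y}-\eta_{x',y'})^2 .
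\]
Apply Theorem \ref{thm:SF}, drop the constraint $x\perp y$, and rename $(Jx,Jg)$ as $(x,g)$. Since $J$ is orthogonal, we obtain $\E\Lambda_n\leq\E\Phi(g,h)$, where
\[
\Phi(g,h):=\max_{|x|^2+|y|^2=1}\big\{2\langle x,y\rangle+2\sigma|x|\langle g,x\rangle+2\sigma|y|\langle h,y\rangle\big\}.
\]

We first bound $\Phi(e_1,e_2)$ for an orthonormal pair, using coordinates in an orthonormal basis that extends it. Let $u>1$ and $a=u-1/u$. Summing
\[
2x_1y_1\leq x_1^2/u+uy_1^2,\qquad 2x_2y_2\leq ux_2^2+y_2^2/u,\qquad 2x_jy_j\leq u(x_j^2+y_j^2)\quad(j\geq3)
\]
gives $2\langle x,y\rangle\leq u-a(x_1^2+y_2^2)$. Also $2\sigma|x|x_1+2\sigma|y|y_2\leq a(x_1^2+y_2^2)+\sigma^2/a$. Thus $\Phi(e_1,e_2)\leq u+\sigma^2/a=f(u)$, and $\Phi(e_1,e_2)\leq R$ by \eqref{eq:min}.

Finally, $g$ and $h$ are nearly orthonormal. If $\Gamma$ is their Gram matrix, the polar decomposition $[g\ h]=[e_1\ e_2]\,\Gamma^{1/2}$ gives an orthonormal pair with
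\[
|g-e_1|,\ |h-e_2|\ \leq\ \|\Gamma^{1/2}-I_2\|\ \leq\ \|\Gamma-I_2\|_\HS .
\]
So $\Phi(g,h)\leq R+2\sigma\|\Gamma-I_2\|_\HS$. We conclude with $\E\|\Gamma-I_2\|_\HS^2=6/N=3/n$.
\end{proof}

\subsection{The lower bound}

The main theorem needs only the case $z=1$ of the next lemma. Other values of $z$ will give the symplectic eigenvalues.

\begin{lemma}\label{lem:mode}
Fix $\lambda,z\in\R$ and let $H_n=\lambda I+W_n-z\,\ii J_{2n}$. Almost surely, the following holds. If $H_n\geq\varepsilon I$ along a subsequence, for some $\varepsilon>0$, then there is a number $u>|z|$ with
\begin{equation}\label{eq:mode}
\lambda=u+\frac{\sigma^2u}{u^2-z^2}.
\end{equation}
Moreover, $u$ can be chosen so that, along a further subsequence, the $n$ diagonal $2\times2$ blocks of $H_n^{-1}$ converge uniformly to $(uI_2-z\,\ii J_2)^{-1}$.
\end{lemma}

\begin{proof}
For $k\leq n$, let $W_{kk}$ be the $k$-th diagonal $2\times2$ block of $W$, and let $V_k$ be the $(N-2)\times2$ block formed by the rest of those two columns. Let $M_k$ be the inverse of $H_n$ with mode $k$ deleted. It exists almost surely and is independent of $V_k$. Since $J$ does not couple different modes, the Schur complement formula reads
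\begin{equation}\label{eq:schur}
(H_n^{-1})_{kk}=K_k^{-1},\qquad K_k:=\lambda I_2-z\,\ii J_2+W_{kk}-V_k^\top M_kV_k .
\end{equation}

Put $D_k=V_k^\top M_kV_k-\sigma^2N^{-1}(\Tr M_k)I_2$. Given $M_k$, the real and imaginary parts of the entries of $D_k$ are centered Gaussian quadratic forms. After diagonalization, each equals $\sigma^2\|M_k\|N^{-1}\sum_jc_j(\zeta_j^2-1)$, with at most $2N$ independent standard Gaussians $\zeta_j$ and $|c_j|\leq1$. The sixth moment of the sum is $O(N^3)$. Therefore $\|D_k\|/\|M_k\|$ has sixth moment $O(n^{-3})$, and so does $\|W_{kk}\|$. Summing over $k\leq n$ and then over $n$, we get
\begin{equation}\label{eq:lln}
\max_{k\leq n}\big(\|W_{kk}\|+\|D_k\|/\|M_k\|\big)\to0\qquad\text{almost surely.}
\end{equation}

The rest is deterministic. If $H_n\geq\varepsilon I$, then $\|M_k\|\leq1/\varepsilon$, and $K_k\geq\varepsilon I_2$ by \eqref{eq:schur}. Cauchy interlacing gives $0\leq\Tr H_n^{-1}-\Tr M_k\leq2/\varepsilon$. Pass to a subsequence on which the bounded sequence $N^{-1}\Tr H_n^{-1}$ has a limit $\gamma$, and set $u=\lambda-\sigma^2\gamma$. By \eqref{eq:lln},
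\[
K_k\to uI_2-z\,\ii J_2\qquad\text{uniformly in }k.
\]
The eigenvalues $u\pm z$ of the limit are at least $\varepsilon$. So $u>|z|$, and the inverses converge uniformly too. Averaging their traces over $k$ gives $\gamma=\frac12\big(\frac1{u-z}+\frac1{u+z}\big)=u/(u^2-z^2)$, which is \eqref{eq:mode}.
\end{proof}

\subsection{Eigenvalues and partial transposition}

\begin{theorem}\label{thm:main}
For every $\sigma>0$, almost surely, $\Lambda_n\to R(\sigma)$ and the empirical eigenvalue distribution of $S_{2n}$ converges weakly to $\SC_{R(\sigma),\sigma}$.
\end{theorem}

\begin{proof}
The shift $\Lambda_n$ is a $1$-Lipschitz function of $W$ for $\|\cdot\|_\HS$. By Proposition \ref{prop:upper} and Theorem \ref{thm:conc},
\[
\mathbb P\big(\Lambda_n\geq R+2\sigma\sqrt{3/n}+t\big)\leq e^{-nt^2/(2\sigma^2)}\qquad(t>0).
\]
The Borel--Cantelli lemma gives $\limsup\Lambda_n\leq R$ almost surely.

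Now work on the event where Lemma \ref{lem:mode} holds for $z=1$ and all rational $\lambda$. If $\lambda>\liminf\Lambda_n$ is rational, then $H_n\geq(\lambda-\Lambda_n)I\geq\varepsilon I$ along a subsequence, for some $\varepsilon>0$. So $\lambda=f(u)$ for some $u>1$, and $\lambda\geq R$ by \eqref{eq:min}. Hence $\liminf\Lambda_n\geq R$.

The eigenvalues of $S_{2n}$ are those of $W_n$ translated by $\Lambda_n$, so Wigner's theorem completes the proof.
\end{proof}

A Gaussian state with covariance matrix $S$ is PPT for the bipartition $n=m+(n-m)$ when $S+\ii\widetilde J\geq0$, where $\widetilde J=J_{2m}\oplus(-J_{2(n-m)})$; see \cite{WW01}.

\begin{theorem}\label{thm:ppt}
Let $\sigma>0$, and let $1\leq m=m(n)<n$ be any deterministic sequence. Almost surely, $\lambda_{\min}(S_{2n}+\ii\widetilde J)\to0$. In particular, for each $\varepsilon>0$, the matrix $S_{2n}+\varepsilon I$ is PPT for all large $n$.
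\end{theorem}

\begin{proof}
Let $O$ be the diagonal matrix that changes the sign of the second coordinate in each of the first $m$ modes. Then $OJO=-\widetilde J$, so
\[
\lambda_{\min}(S_{2n}+\ii\widetilde J)=\Lambda_n-\lambda_{\max}(\ii J-OWO).
\]
Since $OWO$ has the same law as $W$, both terms tend to $R$ by Theorem \ref{thm:main}.
\end{proof}

\section{The symplectic spectrum}\label{sec:symp}

The symplectic eigenvalues of $S=S_{2n}$ are the positive eigenvalues of $\ii JS$. Let $\nu_n$ be the empirical distribution of all $2n$ eigenvalues of this matrix. We work on the event where Theorems \ref{thm:wigner} and \ref{thm:main} hold and Lemma \ref{lem:mode} holds for $\lambda=R$ and all rational $z$.

For large $n$ we have $0<S\leq CI$, with $C=R+2\sigma+1$. The matrix $\ii JS$ is then similar to $S^{1/2}\ii JS^{1/2}$, which is Hermitian with purely imaginary entries. The inverse of the latter has norm at most $1$, because $S\geq\pm\ii J$. So $\nu_n$ is symmetric and supported in $\mathcal K=\{x\in\R:1\leq|x|\leq C\}$.

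Let $\nu$ be a subsequential limit of $\nu_n$, with Stieltjes transform $G(z)=\int(z-x)^{-1}\,\mathrm d\nu(x)$. For rational $0<z<\min(1,R-2\sigma)$, the matrices $H_n=RI+W-z\,\ii J$ are eventually uniformly positive. Moreover,
\[
(zI-\ii JS)^{-1}=-\big(H_n+(\Lambda_n-R)I\big)^{-1}\ii J .
\]
Taking normalized traces, Lemma \ref{lem:mode} provides $u>z$ such that
\[
G(z)=-\frac12\Tr\big[(uI_2-z\,\ii J_2)^{-1}\ii J_2\big]=\frac{z}{z^2-u^2},\qquad R=u+\frac{\sigma^2u}{u^2-z^2}.
\]
These relations give $zG-1=u^2G/z$ and $z-\sigma^2G=zR/u$. Therefore
\begin{equation}\label{eq:cubic}
(zG-1)(z-\sigma^2G)^2=R^2zG .
\end{equation}
By analytic continuation, \eqref{eq:cubic} holds on $\mathbb C\setminus\mathcal K$. In terms of $\psi=zG$, which tends to $1$ at infinity, it reads $(\psi-1)(1-\sigma^2\psi/z^2)^2=R^2\psi/z^2$. For large $z$ this has only one solution near $1$, by the implicit function theorem. So $\nu$ depends on neither the subsequence nor the sample, and $\nu_n\to\nu$ almost surely.

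To name this law we use ordinary asymptotic freeness, which concerns traces only. Let $\mathrm B=\frac12(\delta_{-1}+\delta_1)$.

\begin{known}[{\cite[Theorem 5.4.5]{AGZ10}}]\label{thm:free}
Let $b,s$ be free self-adjoint variables with laws $\mathrm B$ and $\SC_{0,\sigma}$ under a trace $\tau$. Almost surely, $N^{-1}\Tr Q(\ii J_{2n},W_n)\to\tau(Q(b,s))$ for every noncommutative polynomial $Q$.
\end{known}

\begin{theorem}\label{thm:symp}
Let $\sigma>0$ and $\nu=\mathrm B\boxtimes\SC_{R,\sigma}$. Almost surely, the empirical distribution of the symplectic eigenvalues of $S_{2n}$ converges weakly to $2\nu|_{[0,\infty)}$. The Stieltjes transform of $\nu$ satisfies
\begin{equation}\label{eq:expanded}
\sigma^4zG^3-\sigma^2(2z^2+\sigma^2)G^2+z(z^2+2\sigma^2-R^2)G-z^2=0 .
\end{equation}
The support of $\nu|_{[0,\infty)}$ is $[1,\sqrt{F}]$, where
\[
F=P+\sqrt{P^2+\tfrac14\sigma^4(R^2-4\sigma^2)},\qquad P=R^2+\tfrac12(3\sigma^2-1).
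\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:free} and $\Lambda_n\to R$, the limit found above has moments $\tau\big((b(R+s))^k\big)$. By definition these are the moments of $\mathrm B\boxtimes\SC_{R,\sigma}$. Equation \eqref{eq:expanded} is \eqref{eq:cubic} expanded, so only the support remains.

For real $z\neq0$, the substitution $G=z(u-R)/(\sigma^2u)$ matches the roots of \eqref{eq:cubic} with those of
\[
p(u)=(u-R)(u^2-z^2)+\sigma^2u,
\]
and it preserves reality. The discriminant of $p$ is $\Delta(z^2)$, where
\[
\Delta(w)=4w^3-(8R^2+12\sigma^2)w^2+(4R^4-20R^2\sigma^2+12\sigma^4)w+\sigma^4(R^2-4\sigma^2).
\]
At $z=1$, the polynomial $p(u)=(u^2-1)(f(u)-R)$ has the double root $u_*$, so $\Delta(1)=0$. The other two roots of $\Delta$ then have sum $2P$ and product $-\frac14\sigma^4(R^2-4\sigma^2)<0$. One is negative and the other is $F>2P>1$. Thus, for real $z\neq0$, equation \eqref{eq:cubic} has a pair of nonreal roots exactly when $1<|z|<\sqrt F$.

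By \eqref{eq:expanded}, $G$ is bounded in the upper half-plane near each real $x\neq0$. Its cluster values at $x$ form a connected set of roots of a cubic, hence a single point. So $G$ extends continuously to $\R\setminus\{0\}$. Since $\nu$ has no mass near $0$, it has a continuous density $-\pi^{-1}\operatorname{Im}G(x+\ii0)$, and this density vanishes unless $1<|x|<\sqrt F$. On $(1,\sqrt F)$ the three roots are distinct and exactly one is real. By continuity, $G(x+\ii0)$ is real either everywhere or nowhere on this interval. The first case would force $\nu=0$ by symmetry. So the density is positive on the whole interval.
\end{proof}

\begin{rem}
With $q=\sqrt{8+\sigma^2}$, formula \eqref{eq:R} gives $R^2=1+\frac52\sigma^2-\frac18\sigma^4+\frac18\sigma q^3$. Hence
\[
F=\tfrac12+4\sigma^2-\tfrac18\sigma^4+\big(\sigma+\tfrac18\sigma^3\big)q+\sqrt{\tfrac14+12\sigma^2+\tfrac{153}8\sigma^4-\sigma^6+\big(\sigma+\tfrac{65}8\sigma^3+\sigma^5\big)q},
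\]
which is the value in \cite[Theorem 5.1]{LNS24}. The leading coefficient of \eqref{eq:expanded} is printed there as $\sigma^2z$. This is a misprint, since the $\mathcal S$-transform equation preceding that theorem also leads to \eqref{eq:cubic}.
\end{rem}

\end{document}
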